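\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\T}{^{\mathrm T}}
\title{Identification of Causal Effects with a Confounder Missing Not at Random and No Missingness Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a confounder is missing not at random and its missingness is conditionally independent of a binary treatment, existing identification results for the average causal effect on a continuous outcome rely on parametric errors and a logistic missingness model. We show that both can be removed. In an additive error model, the full data distribution is identifiable under an arbitrary treatment-independent mechanism if the outcome regression is monotone in the missing confounder, the treatment odds are monotone in it at one outcome value, and a further condition separates the error from the regression. The error distribution, regression functions, propensity score and confounder distribution may all be nonparametric. For Gaussian outcomes we also give two necessary and sufficient conditions. One shows that the sign assumption used with logistic missingness is unnecessary when at least half of the records are complete, and that this threshold is sharp. The other covers linear outcome and logistic treatment models, and leads to a root-$n$ estimator that uses no missingness model.
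\end{abstract}

\section{Introduction}

Adjustment for confounding uses the joint distribution of the treatment, the outcome and the confounders. A confounder such as income is often withheld for reasons related to its own value. It is then missing not at random (MNAR), and this distribution cannot be recovered without further assumptions.

Much of the literature excludes the outcome from the missingness mechanism. \citet{YWD} established nonparametric identification under this restriction and a completeness condition, and \citet{SL} developed semiparametric estimators. \citet{WM} allowed the treatment to be missing as well, and \citet{ZY} also allowed missing outcomes, both retaining outcome-independent missingness of the confounders. When the outcome does affect missingness, one may instead use a shadow variable \citep{DH,MT}. The usual completeness condition fails, however, if the shadow variable is binary and the missing variable has more than two values. \citet{ZS} and \citet{ZM} left the mechanism unspecified for missing outcomes but used parametric regression models, while \citet{BM} handled categorical shadow variables by restricting the mechanism and imposing a monotone likelihood ratio.

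The closest work is that of \citet{SF}, who assumed that missingness is independent of the binary treatment given the outcome and confounders; see \citet{DG} for discrete variables. Their Theorem 1 concerns Gaussian outcomes. It identifies the conditional average effect under tail and smoothness conditions on the mechanism. To identify the full data distribution, and hence the average effect, it requires a mechanism whose logit is linear in the outcome, together with a known sign. Their Theorem 2 treats extreme value errors with the same mechanism, and all their estimators require a correct missingness model.

We show that monotonicity of the outcome regression can take the place of the missingness model (Theorem 1), even when the error distribution is unknown (Theorem 2). The complete cases give the treatment odds as a function of the confounder. All records together give, by deconvolution, the distribution of the regression function in each arm. A coupling argument shows that only one pair of monotone regressions fits both. We also determine exactly when the sign assumption of \citet{SF} is needed (Theorem 3), and exactly when their linear outcome and logistic treatment models are identifiable under every mechanism (Theorem 4).

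Several ingredients have precedents. \citet{To} and \citet{DF} combined monotonicity with a binary instrument to identify nonseparable models. Conditions excluding Gaussian factors are familiar from errors-in-variables models \citep{Re,SH}, and conditions excluding common zeros from blind deconvolution \citep{XLTK}. The sign ambiguity of logistic mechanisms was analysed by \citet{MDG} for missing outcomes. Our treatment of the linear model uses the sufficient statistic of \citet{SC}.

Section 2 develops the identification results, Section 3 gives the estimator, and Section 4 discusses limitations. The theorems are proved in the appendices.

\section{Identification}

\subsection{Notation and Assumptions}

Let $A\in\{0,1\}$ be the treatment, $Y$ the outcome and $Y(0),Y(1)$ the potential outcomes. The confounders are $C=(U,X)$. The vector $X$ is always recorded, and the scalar $U$, which may have any distribution, is recorded when $R=1$. The average effect is $\tau=E[Y(1)-Y(0)]$, whenever this exists. Throughout we make the basic assumptions of \citet{SF}:
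\begin{gather}
Y=Y(A),\qquad 0<e(C):=\Pr(A=1\mid C)<1,\qquad \{Y(0),Y(1)\}\ind A\mid C,\tag{2.1}\\
R\ind A\mid (C,Y),\qquad \pi(C,Y):=\Pr(R=1\mid C,Y)>0.\tag{2.2}
\end{gather}
We call $\pi$ the mechanism, and say that it is \emph{arbitrary} if it is restricted only by (2.2). Write $P$ for the law of $(A,C,Y)$. The full data distribution $(P,\pi)$ is \emph{identifiable} in a model if no other member of the model gives the same observed data distribution. Functions are identified up to null sets, and primes always refer to a second member of the model.

We consider the additive error model
\begin{equation}
Y=\mu_A(C)+\varepsilon,\qquad \varepsilon\ind(A,C),\tag{2.3}
\end{equation}
where $\varepsilon$ has a positive, bounded, continuous density $f$ on $\mathbb R$. The conditional effect is $\tau(c)=\mu_1(c)-\mu_0(c)$. The odds of treatment given $(C,Y)=(c,y)$ are
\[
k(c,y)=\frac{e(c)f(y-\mu_1(c))}{\{1-e(c)\}f(y-\mu_0(c))}.
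\]
Our two structural conditions are required for almost every $x$, on a set of values of $u$ that has probability one given $X=x$.
\begin{enumerate}
\item[(C1)] The functions $\mu_0(\cdot,x)$ and $\mu_1(\cdot,x)$ are both strictly increasing or both strictly decreasing.
\item[(C2)] There is a value $y_x$ such that $k(\cdot,x,y_x)$ is strictly monotone.
\end{enumerate}
The directions and $y_x$ are unknown and may vary with $x$.

By (2.2), $k$ is also the odds of treatment among complete cases, so (C2) is a condition on the observed data distribution. Suppose, for instance, that $U$ lies in a compact interval on which $\mu_a$ and $\logit e$ are continuously differentiable. Taking $y_x$ large shows that (C2) holds for Gaussian errors if $\partial_u\tau(u,x)$ never vanishes, and for Student $t$ errors if $\partial_u e(u,x)$ never vanishes.

Condition (C1) cannot be omitted, even when $f$ is known.

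\medskip
\textbf{Example 1.} Let $X$ be absent and $\varepsilon\sim N(0,1)$. At $u=1,2,3,4$, set
\[
\mu_0=(0,0,1,1),\qquad \mu_1=(0,1,0,1),\qquad e=(\tfrac13,\tfrac13,\tfrac23,\tfrac23).
\]
For $|t|<1/16$, give $U$ the probabilities $p_t=(\frac14-2t,\frac14+2t,\frac14+t,\frac14-t)$ and let $\pi(u,y)=1/\{8p_t(u)\}$. Neither the law of $(A,U,Y)$ restricted to $R=1$ nor the law of $(A,\mu_A(U))$ depends on $t$. Hence the observed data distribution does not depend on $t$, although $\tau=t$. Condition (C2) holds, since $k=(\frac12,\frac34,\frac43,2)$ at $y=\frac12+\log\frac32$.

\subsection{A General Identification Strategy}

Call $P'$ a \emph{companion} of $P$ if the two laws are mutually absolutely continuous, have the same conditional law of $A$ given $(C,Y)$, and have the same marginal law of $(A,X,Y)$.

\begin{proposition}
The pairs $(P,\pi)$ and $(P',\pi')$ give the same observed data distribution if and only if $P'$ is a companion of $P$ and $\pi=w\pi'$, where $w=dP'/dP$. For every companion, such mechanisms exist.
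\end{proposition}

\textbf{Proof.} The observed data distribution determines, and is determined by, the measure $\pi P$ and the law of $(A,X,Y)$. As both mechanisms are positive, $\pi P=\pi'P'$ means that $P'$ has the positive density $\pi/\pi'$ with respect to $P$. A positive density is a function of $(C,Y)$ alone exactly when it preserves the conditional law of $A$ given $(C,Y)$. For the last claim, take $\pi=w/(1+w)$ and $\pi'=1/(1+w)$. \hfill$\square$

\medskip
The next lemma shows that a change of regression which preserves $k$ must move both arms in the same direction. It needs no shape restriction on $f$. We write $\ell=\log f$ and $\sgn 0=0$.

\begin{lemma}
Let $m_0,m_1,m_0',m_1'$ be real numbers. If
\[
\{\ell(y-m_1)-\ell(y-m_0)\}-\{\ell(y-m_1')-\ell(y-m_0')\}
\]
is a constant or periodic function of $y$, then $\sgn(m_0'-m_0)=\sgn(m_1'-m_1)$.
\end{lemma}

\textbf{Proof.} The displayed function is the derivative of
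\[
G(y)=\int_{m_1}^{m_1'}\ell(y-v)\,dv-\int_{m_0}^{m_0'}\ell(y-v)\,dv,
\]
so $G$ is an affine function plus a bounded function. Put $t_a=m_a'-m_a$. If the signs differ, then $t_1\ne t_0$ and $t_0t_1\le0$, so $G/(t_1-t_0)=\ell*\omega$ for a compactly supported probability measure $\omega$. Jensen's inequality gives $\exp\{G/(t_1-t_0)\}\le f*\omega$. The right side is integrable on $\mathbb R$ and the left side is not, a contradiction. \hfill$\square$

\medskip
Let $\lambda_{a,x}$ be the law of $\mu_a(C)$ given $A=a,X=x$. Denote the characteristic functions of $\lambda_{a,x}$ and $f$ by $L_{a,x}$ and $\hat f$. The density of $(A,Y)$ given $X=x$ is
\[
p_a(y\mid x)=P(A=a\mid X=x)\int f(y-m)\,\lambda_{a,x}(dm).
\]
Consequently, companions that satisfy (2.3) obey
\begin{equation}
\hat f(t)L_{a,x}(t)=\hat f'(t)L'_{a,x}(t)\quad\text{for all real }t\text{ and almost all }(a,x).\tag{2.4}
\end{equation}

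\begin{proposition}
Let $P$ and $P'$ be companions satisfying (2.3), (C1) and (C2) with the same error density $f$. Suppose that $\hat f$ has no real zero, or that almost all $\lambda_{a,x}$ and $\lambda'_{a,x}$ have compact support. Then $P=P'$.
\end{proposition}

\textbf{Proof.} Equation (2.4) gives $\lambda_{a,x}=\lambda'_{a,x}$. In the second case this follows because $\hat f$ is nonzero near the origin and $L_{a,x},L'_{a,x}$ are entire.

Fix $x$ outside a null set and suppress it. By mutual absolute continuity, Fubini's theorem and continuity of $f$, there is a Borel set $I$, carrying $U$ under both laws, on which the monotonicity conditions hold and $k(u,y)=k'(u,y)$ for every $y$. By Lemma 1,
\[
s(u):=\sgn\{\mu_0'(u)-\mu_0(u)\}=\sgn\{\mu_1'(u)-\mu_1(u)\},\qquad u\in I.
\]

Let $F_a(du)\propto f(y_x-\mu_a(u))P(du\mid A=a)$ be the law of $U$ given $A=a,Y=y_x$. Define $F_a'$ in the same way, at the same $y_x$. Bayes' rule gives
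\[
\frac{dF_1}{dF_0}(u)=\frac{dF_1'}{dF_0'}(u)=q(u):=k(u,y_x)\frac{p_0(y_x)}{p_1(y_x)},
\]
and $q$ is strictly monotone on $I$. The image of $F_a$ under $\mu_a$ equals the image of $F_a'$ under $\mu_a'$, since both are proportional to $f(y_x-m)\lambda_a(dm)$. Applying the inverses of $\mu_a$ and $\mu_a'$ to one draw from this image gives $I$-valued variables $V_a\sim F_a$ and $V_a'\sim F_a'$ with $\mu_a(V_a)=\mu_a'(V_a')$. Let $j,j'\in\{-1,1\}$ be the directions in (C1) under $P,P'$. Then
\begin{equation}
\begin{aligned}
s(V_a')&=\sgn\{\mu_a(V_a)-\mu_a(V_a')\}=j\sgn(V_a-V_a'),\\
s(V_a)&=\sgn\{\mu_a'(V_a)-\mu_a'(V_a')\}=j'\sgn(V_a-V_a').
\end{aligned}\tag{2.5}
\end{equation}

Suppose $j=j'$. For $a=1$, (2.5) gives $\int s\,dF_1=\int s\,dF_1'$, that is, $\int sq\,dF_0=\int sq\,dF_0'$. Using (2.5) for $a=0$, we obtain
\[
E\big[\sgn(V_0-V_0')\{q(V_0)-q(V_0')\}\big]=0.
\]
Since $q$ is strictly monotone, $V_0=V_0'$ almost surely. Thus $s=0$ almost everywhere.

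Suppose $j=-j'$, so that $s$ is monotone. With $H=(F_0+F_0')/2$, (2.5) for $a=0$ and $a=1$ gives $\int s\,dH=0$ and $\int sq\,dH=0$. Therefore
\[
\iint\{s(u)-s(v)\}\{q(u)-q(v)\}\,H(du)H(dv)=0.
\]
The integrand has one sign and vanishes only where $s(u)=s(v)$. Hence $s$ is almost everywhere constant, and the constant is zero.

In both cases $\mu_a=\mu_a'$ almost everywhere, and (2.5) gives $F_a=F_a'$. Dividing by $f(y_x-\mu_a(u))$ and normalising shows that the laws of $U$ given $(A,X)$ agree. Hence $P=P'$. \hfill$\square$

\subsection{Identification without a Missingness Model}

Propositions 1 and 2 reduce the problem to identifying $f$ up to location. We begin with the two error families of \citet{SF}.

\begin{theorem}
Under (2.1)--(2.3), (C1) and (C2), the full data distribution is identifiable in each of the following models.
\begin{enumerate}[(a)]
\item The error is $N(0,\phi)$ with $\phi$ unknown, and there is no $t>0$ such that $\int\pi(c,y)e^{ty^2}dy<\infty$ for almost every $c$.
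\item The error is $N(0,\phi)$ with $\phi$ unknown, the mechanism is arbitrary, and there is no $t>0$ such that $N(0,t)$ is a convolution factor of almost every $\lambda_{a,x}$.
\item The error is $\sigma W$, where $\sigma\neq0$ is unknown and $W$ has density $\exp(-y-e^{-y})$, the mechanism is arbitrary, and $P\{\tau(C)\ne0\}>0$.
\end{enumerate}
In (a) and (b), $\tau(c)$ is identifiable even without (C1) and (C2).
\end{theorem}

Appendix A contains the proof.

\emph{Remark 1.} The condition in (a) follows from $\pi(c,y)^{1/y^2}\to1$, which \citet{SF} used, together with smoothness, to identify $\tau(c)$. Under (C1) and (C2) it therefore yields the conclusion of their Theorem 1(b) and (c), with no link function or sign information. The condition in (b) holds if, for $x$ in a set of positive probability, $U$ has an atom or $\mu_0(\cdot,x)$ is bounded on one side. Part (c), applied to the logarithm of the outcome, covers the error family of their Theorem 2.

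\medskip
Our main result dispenses with the error family as well.

\begin{theorem}
Let $f$ be unknown and the mechanism arbitrary. Under (2.1)--(2.3), (C1) and (C2), the full data distribution, and hence $\tau$, is identifiable in each of the following models.
\begin{enumerate}[(a)]
\item The functions $\mu_0,\mu_1$ are bounded, and there is no $\zeta\in\mathbb C$ such that $L_{A,X}(\zeta)=0$ almost surely.
\item For almost every $x$, the law of $U$ given $X=x$ is supported on a compact interval $[l_x,r_x]$ and has a density bounded above and away from zero there. On this interval, $\logit e(\cdot,x)$ is continuous and each $\mu_a(\cdot,x)$ has a continuous positive derivative. Moreover, $\tau(r_x,x)\ne0$, and $\tau(u,x)\ne\tau(r_x,x)$ for all $u<r_x$ sufficiently close to $r_x$.
\end{enumerate}
\end{theorem}

Appendix B contains the proof.

\emph{Remark 2.} Part (a) allows discrete confounders and constant effects, and its condition on zeros is generic in the following sense. For each $a$, any zero shared by almost all $L_{a,x}$ is a zero of the entire function $E[e^{i\zeta\mu_a(C)}\mid A=a]$. Such zeros form a countable set that excludes the origin. If $\mu_1$ is replaced by $t\mu_1$, the condition therefore holds for all but countably many $t>0$. Part (b) uses effect modification and a known direction in place of any condition on zeros. A known decreasing direction is handled by replacing $U$ with $-U$.

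\subsection{Exact Conditions under Parametric Assumptions}

We next drop (C1) and (C2) and return to the mechanism of \citet{SF},
\begin{equation}
\logit\pi(c,y)=M(c)+\alpha y,\qquad\alpha\ne0,\tag{2.6}
\end{equation}
with $M$ now an unrestricted function.

\begin{theorem}
Assume (2.1)--(2.3) and (2.6), with $\varepsilon\sim N(0,\phi)$ and $\phi$ unknown. The full data distribution fails to be identifiable if and only if
\begin{equation}
E[\exp\{M(C)+\alpha Y\}\mid A,X,Y]=1\quad\text{almost surely}.\tag{2.7}
\end{equation}
In that case exactly one other member of the model gives the same observed data distribution, and its mechanism has parameters $(-M,-\alpha)$. In particular, the full data distribution is identifiable whenever $\Pr(R=1)\ge1/2$.
\end{theorem}

Appendix C contains the proof. Knowing the sign of $\alpha$, or of a nonzero derivative of $M$, excludes the second solution. Theorems 1 and 3 thus contain all of Theorem 1 of \citet{SF}. In their application, income is missing for fewer than 20\% of subjects, so their model needs no sign information.

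The next example shows that $1/2$ cannot be lowered, and also that (C2) cannot be omitted from Theorem 1(a).

\medskip
\textbf{Example 2.} For $\alpha\ne0$, define $P_\alpha$ by $\Pr(A=1)=1/2$,
\[
Y\mid A=a\sim N(0,1+a),\qquad U\mid A=a,Y\sim N\{Y+\alpha(2-a)/2,\;2-a\},
\]
and let $\pi_\alpha(u,y)=\expit\{\alpha(y-u)\}$, where $\expit$ is the inverse of $\logit$. Then
\[
Y\mid A=a,U=u\sim N\big[\{(1+a)u-\alpha\}/3,\;2/3\big],
\]
so (C1) holds and $\tau=\alpha/4$. The law of $(A,Y)$ is free of $\alpha$, and $dP_{-\alpha}/dP_\alpha=e^{\alpha(y-u)}=\pi_\alpha/\pi_{-\alpha}$. By Proposition 1, even the sign of $\tau$ is not identifiable, while $\Pr(R=1)\to1/2$ as $\alpha\to0$. Condition (C2) fails because $\log k$ equals $-(u-y)^2/4$ plus a function of $y$.

\medskip
Finally, let the mechanism be arbitrary, write $Z=(1,X\T)\T$, and consider the standard working models
\begin{equation}
Y\mid A,C\sim N(\tau A+\beta\T Z+\beta_uU,\phi),\qquad \logit e(C)=\gamma\T Z+\gamma_uU,\qquad\beta_u\ne0.\tag{2.8}
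\end{equation}
The law of $C$ is unrestricted, except that the components of $(Z,U)$ are linearly independent random variables. Put
\[
\delta=\tau/\phi,\qquad g=\gamma_u/\beta_u,\qquad h=\tau-\phi g.
\]
Here (C1) holds, and (C2) is equivalent to $h\ne0$. The exceptional distributions have the following form, for some vector $b$ and numbers $v>0$, $d\ne0$, and for almost every $x$:
\begin{equation}
\log p_0(y\mid x)=-\frac{(y-b\T z)^2}{2v}+\psi_x(y),\qquad \psi_x(y+d)=\psi_x(y)\text{ for all }y.\tag{2.9}
\end{equation}
Let $\mathcal V$ be the set of $t>0$ such that, for almost every $x$, the law of $Y$ given $A=0,X=x$ is the convolution of $N(0,t)$ with a law equivalent to Lebesgue measure on $\mathbb R$.

\begin{theorem}
Assume (2.1), (2.2) and (2.8), and let $P$ have $h\ne0$. There is a mechanism $\pi$ for which $(P,\pi)$ is not identifiable if and only if (2.9) holds for some $(b,v,d)$ such that
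\[
\phi\in\mathcal V\qquad\text{and}\qquad\phi_d:=\frac{h-d}{\delta-g-d/v}\in\mathcal V.
\]
In that case $\phi_d\ne\phi$, and $P$ has a companion in the model with average effect $\delta\phi_d$.
\end{theorem}

Appendix D contains the proof.

\emph{Remark 3.} Appendix D also shows that (2.9) is impossible if $U$ is bounded on one side, as is a nonnegative income. In contrast, suppose that $U$ given $A=0,X$ is normal with mean linear in $Z$ and constant variance. Then (2.9) holds for every $d$, $\mathcal V=(0,v)$, and $\phi_d$ takes every value in $(0,v)$ other than $\phi$. Hence Gaussian errors, (C1) and (C2) do not suffice by themselves, and a further condition is needed in Theorem 1(a) and (b).

\section{Estimation}

Under (2.8), identification is constructive. Appendix D shows that, for certain $\kappa,\kappa_u,\eta$,
\begin{align}
\logit\Pr(A=1\mid C,Y,R=1)&=\kappa\T Z+\kappa_uU+\delta Y,\tag{3.1}\\
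\logit\Pr(A=1\mid X,Y-hA)&=\eta\T Z+g(Y-hA).\tag{3.2}
\end{align}
The second equation does not involve $U$. If the outcome is viewed as a noisy measurement of $U$, then $Y-hA$ is the sufficient statistic of \citet{SC}. Neither equation alone determines the effect, but together they give $\tau=\delta h/(\delta-g)$.

Given $n$ independent records, obtain $\hat\delta$ by fitting the logistic regression (3.1) to the complete cases. To fit (3.2), use all records and a continuum of moment conditions, in the manner of \citet{Bi} and \citet{DL}. For $\xi=(\eta,g,h)$, let
\[
N_i(\xi)=(X_i\T,Y_i-hA_i)\T,\qquad \rho_i(\xi)=A_i-\expit\{\eta\T Z_i+g(Y_i-hA_i)\}.
\]
Let $\hat\xi$ minimise
\[
Q_n(\xi)=\frac1{n^2}\sum_{i,j=1}^n\rho_i(\xi)\rho_j(\xi)\exp\{-|N_i(\xi)-N_j(\xi)|^2/2\}
\]
over a compact convex set $\Xi$, and define $\hat\tau=\hat\delta\hat h/(\hat\delta-\hat g)$.

\begin{theorem}
Assume (2.1), (2.2) and (2.8), with $h\ne0$ and $E|C|^2<\infty$. Suppose that $p_0$ is not of the form (2.9) and that the true value $\xi_0$ is interior to $\Xi$. Then, for every mechanism,
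\[
\sqrt n(\hat\tau-\tau)\to N(0,E\chi^2)\quad\text{in distribution},
\]
where $\chi$ is the square-integrable influence function in (E.1).
\end{theorem}

Appendix E contains the proof. The estimator uses no inverse probability weights, and $\pi$ need not be bounded away from zero.

\section{Conclusions}

A binary treatment can serve as a shadow variable for a continuous confounder although completeness fails. Under the conditions of Theorem 2, it identifies the full data distribution with no parametric component. The price is the pair of monotonicity conditions, neither of which can be omitted from Proposition 2, as Examples 1 and 2 show.

Our results do not cover binary outcomes, and the coupling argument requires a scalar missing confounder. Root-$n$ estimation is proved only for model (2.8). That result is pointwise, and the estimator may be imprecise when $h$ is small or $p_0$ is close to the form (2.9). We have not studied efficiency, finite-sample performance, or rates in the models of Theorems 1 and 2.

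\appendix
\section{Proof of Theorem 1}

Let two members of the model give the same observed data distribution. By Proposition 1, $P$ and $P'$ are companions and $\pi=w\pi'\le w$.

In (a) and (b), suppose that the variances differ. By symmetry we may take $\phi'<\phi$. The ratio of the two Gaussian likelihoods has the form
\begin{equation}
w(c,y)=\exp\{b_0(c)+b_1(c)y-(1/\phi'-1/\phi)y^2/2\}.\tag{A.1}
\end{equation}
Since $\pi\le w$, this contradicts the condition in (a). Also, (2.4) gives $\lambda'_{a,x}=\lambda_{a,x}*N(0,\phi-\phi')$, which contradicts the condition in (b). Hence $\phi=\phi'$ in both models. As $\partial_y\log k(c,y)=\tau(c)/\phi$, this already identifies $\tau(c)$.

In (c),
\[
\partial_y\log k(c,y)=\sigma^{-1}\{e^{\mu_1(c)/\sigma}-e^{\mu_0(c)/\sigma}\}e^{-y/\sigma}.
\]
The coefficient is nonzero with positive probability, so $k=k'$ forces $\sigma=\sigma'$.

In each case $f=f'$. The characteristic function is $e^{-\phi t^2/2}$ or $\Gamma(1-i\sigma t)$ and has no real zero. Proposition 2 gives $P=P'$, and then $\pi=\pi'$. \hfill$\square$

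\section{Proof of Theorem 2}

Let $P,P'$ be companions in the model. We may subtract a constant from both $\mu_0'$ and $\mu_1'$ and add it to $\varepsilon'$ without changing $P'$. By Propositions 1 and 2, it suffices to show that $f=f'$ after such a recentring.

\medskip
\emph{Part (a).} The functions $L_{a,x},L'_{a,x}$ are entire and of exponential type. By (2.4), for almost all $(a,x)$ the ratio $L'_{a,x}/L_{a,x}$ equals $\hat f/\hat f'$ on a real neighbourhood of zero. These ratios are therefore a single meromorphic function $\Phi$. A pole of $\Phi$ would be a zero of almost every $L_{a,x}$, and a zero of $\Phi$ would be a zero of almost every $L'_{a,x}$. Both are excluded.

Thus $L_{a,x}$ and $L'_{a,x}$ have order at most one and the same zeros with the same multiplicities. Hadamard's factorisation theorem and $\Phi(0)=1$ give $\Phi(\zeta)=e^{ib\zeta}$. Differentiating at zero shows that $b$ is the difference between the means of $\lambda'_{a,x}$ and $\lambda_{a,x}$, so it is real. After recentring, $L'_{a,x}=L_{a,x}$. These functions have isolated zeros, so (2.4) and continuity give $\hat f=\hat f'$.

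\medskip
\emph{Part (b).} Fix one $x$ outside a null set and suppress it. The interval $[l,r]$ is the same under both laws, and by continuity $k=k'$ on all of $[l,r]\times\mathbb R$.

\emph{Step 1: the endpoint.} Equation (2.4) gives $L_1L_0'=L_0L_1'$ near zero, and hence everywhere. Thus $\lambda_1*\lambda_0'=\lambda_0*\lambda_1'$. Comparing the largest points of the supports gives
\[
\mu_1(r)+\mu_0'(r)=\mu_0(r)+\mu_1'(r).
\]
Recentre so that $\mu_a'(r)=\mu_a(r)$ for both $a$. With $\ell'=\log f'$, the equality $k(r,\cdot)=k'(r,\cdot)$ says that $\ell'-\ell$ has a constant increment over steps of length $\tau(r)\ne0$. Hence
\[
\ell'(y)-\ell(y)=by+\psi(y)
\]
for a constant $b$ and a continuous function $\psi$ of period $\tau(r)$.

\emph{Step 2: $b=0$.} Let $S,S'$ be the survival functions of the errors. The law $\lambda_0$ has a density bounded above and away from zero on its support $[\mu_0(l),\mu_0(r)]$. Since $S$ is decreasing, the ratio of $P\{Y>\mu_0(r)+y\mid A=0\}$ to $\int_0^1S(y+v)\,dv$ is bounded above and away from zero, uniformly in $y$. The same probability is comparable in this way to $\int_0^1S'(y+v)\,dv$. If $b\ne0$, then $f'/f$ tends to zero or infinity as $y\to\infty$, and so does the ratio of these two integrals. Hence $b=0$.

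\emph{Step 3: $\psi$ is constant.} Suppose not. Then $\psi$ has a nonzero Fourier coefficient at some frequency $\nu\ne0$ with $\nu\tau(r)\in2\pi\mathbb Z$. Let $\omega_u$ be the unit mass at $\mu_1(u)$ minus the unit mass at $\mu_0(u)$, and define $\omega_u'$ likewise. The equality $k=k'$ becomes
\begin{equation}
\ell*(\omega_u-\omega_u')=\psi*\omega_u'+c_u\tag{B.1}
\end{equation}
for constants $c_u$. Convolve (B.1) with $\omega_v-\omega_v'$, interchange $u$ and $v$, and subtract. All these measures have total mass zero, so
\begin{equation}
\psi*(\omega_u'*\omega_v-\omega_v'*\omega_u)=0.\tag{B.2}
\end{equation}
Convolution with $\omega_u$ multiplies the Fourier coefficient at $\nu$ by
\[
B(u)=-2i\exp[-i\nu\{\mu_0(u)+\mu_1(u)\}/2]\,\sin\{\nu\tau(u)/2\}.
\]
Define $B'$ likewise. The condition on the effect near $r$ implies that $B$ and $B'$ have no zeros on some interval $(r_0,r)$. By (B.2), $B'/B$ is a nonzero constant there.

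Put $t_a(u)=\mu_a'(u)-\mu_a(u)$. The sine factors are real, so $\nu(t_0+t_1)/2$ is constant modulo $\pi$ on $(r_0,r)$. It is continuous and tends to zero at $r$, so $t_0+t_1=0$ on this interval. The right side of (B.1) is periodic, and Lemma 1 therefore gives $\sgn t_0=\sgn t_1$. Thus $t_0=t_1=0$ on $(r_0,r)$. Now (B.1) says that $\psi*\omega_u'$ is constant, which contradicts $B'(u)\ne0$.

Hence $f'/f$ is constant. Both are densities, so $f'=f$. \hfill$\square$

\section{Proof of Theorem 3}

A mechanism of the form (2.6) satisfies the condition in Theorem 1(a). By Appendix A, two observationally equivalent members of the model have $\phi=\phi'$. The expression (A.1) then shows that $\log\pi-\log\pi'$ is affine in $y$ for almost every $c$. Differentiating twice gives
\[
\alpha^2\pi(1-\pi)=\alpha'^2\pi'(1-\pi').
\]
Comparing the maxima over $y$ and their locations yields $|\alpha'|=|\alpha|$ and $M'/\alpha'=M/\alpha$. Thus $(M',\alpha')=\pm(M,\alpha)$, with one sign for almost all $c$.

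The plus sign gives $w=1$ and identical full data distributions. The minus sign gives $w=e^{M(C)+\alpha Y}$, and equality of the laws of $(A,X,Y)$ is then (2.7). Conversely, under (2.7) this $w$ defines a companion $P'=wP$, under which $Y$ given $(a,c)$ is $N(\mu_a(c)+\alpha\phi,\phi)$. The pair $(P',1-\pi)$ lies in the model, differs from $(P,\pi)$, and is observationally equivalent to it by Proposition 1.

Finally, (2.7) implies $Ew=1$, and $w$ is not constant because $\alpha\ne0$. Strict concavity gives $\Pr(R=1)=E\{w/(1+w)\}<1/2$. \hfill$\square$

\section{Proof of Theorem 4}

\emph{Step 1: reparametrisation.} Let $\iota=(1,0,\ldots,0)\T$ and
\[
\kappa=\gamma-\delta\beta-\tfrac12\phi\delta^2\iota,\qquad\kappa_u=\beta_u(g-\delta),\qquad\eta=\gamma-g\beta-\tfrac12\phi g^2\iota.
\]
Direct calculation gives $\log k=\kappa\T z+\kappa_uu+\delta y$, which is (3.1). For the $N(0,\phi)$ density $f$ and $m=\beta\T z+\beta_uu$, we have
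\[
f(y+h-\tau-m)\,e^{\gamma\T z+\gamma_uu}=f(y-m)\,e^{\eta\T z+gy}.
\]
Integrating with respect to $P(A=0,U\in du\mid x)$ gives
\begin{equation}
p_1(y+h\mid x)=e^{\eta\T z+gy}p_0(y\mid x),\tag{D.1}
\end{equation}
which is (3.2).

Parameters with $h\ne0$ correspond bijectively to vectors $(\kappa,\kappa_u,\delta,\eta,g,h)$ with $\kappa_u\ne0$ and $0<h/(\delta-g)<\infty$. Indeed,
\begin{equation}
\phi=\frac h{\delta-g},\qquad\tau=\delta\phi,\qquad\beta_u=\frac{\kappa_u}{g-\delta},\qquad\gamma_u=g\beta_u,\tag{D.2}
\end{equation}
and the definitions of $\kappa,\eta$ form a nonsingular linear system for $\beta,\gamma$.

\medskip
\emph{Step 2: the solutions of (D.1).} Let $(\eta',g',h')$ be another solution for the same $p_0,p_1$. If $h'=h$, linear independence gives $(\eta',g')=(\eta,g)$. Otherwise, with $d=h-h'\neq0$,
\[
\log p_0(y+d\mid x)-\log p_0(y\mid x)=(\eta-\eta')\T z-g'd-(g'-g)y.
\]
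It follows that $\log p_0(y\mid x)$ is the sum of $-(g'-g)y^2/(2d)$, a linear function of $z$ multiplied by $y$, and a continuous $d$-periodic function. Integrability forces $(g'-g)/d>0$. Hence (2.9) holds, and
\begin{equation}
h'=h-d,\qquad g'=g+d/v.\tag{D.3}
\end{equation}
Conversely, (2.9) gives
\[
p_0(y-d\mid x)=p_0(y\mid x)\exp\{d(y-b\T z)/v-d^2/(2v)\},
\]
so (D.3) solves (D.1) for a suitable $\eta'$.

\medskip
\emph{Step 3: (2.9) implies $v\ne\phi$.} The function $\log p_0(y\mid x)+y^2/(2\phi)$ is the logarithm of the Laplace transform of a positive measure equivalent to the conditional law of $\mu_0(C)/\phi$. It is therefore convex. If $v=\phi$, it is also affine plus periodic, and hence affine with slope $b\T z/\phi$. The measure is then a point mass, so $\beta\T Z+\beta_uU=b\T Z$ almost surely. This contradicts linear independence. Since $\phi_d=\phi$ would imply $v=\phi$, we also have $\phi_d\ne\phi$.

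If $U$ is bounded on one side, then $y^{-2}\log p_0(y\mid x)\to-1/(2\phi)$ in one tail. Under (2.9) the limit is $-1/(2v)$, so (2.9) is impossible, as claimed in Remark 3.

\medskip
\emph{Step 4: necessity.} By Proposition 1, identification fails for some mechanism exactly when the model contains a companion $P'\ne P$. Such a companion has the same $(\kappa,\kappa_u,\delta)$, and in particular $h'\ne0$. If it also had the same $(\eta,g,h)$, all parameters would agree by Step 1. Then (2.4) and $\beta_u\ne0$ would give $P'=P$. Steps 1--3 therefore give (2.9) and $\phi'=\phi_d\ne\phi$.

By (2.4), whichever of $\lambda_{0,x},\lambda'_{0,x}$ belongs to the smaller variance has a Gaussian factor, and is thus equivalent to Lebesgue measure. The two conditional laws of $U$ are equivalent and both slopes are nonzero, so the other is equivalent to Lebesgue measure too. Hence $\phi,\phi_d\in\mathcal V$.

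\medskip
\emph{Step 5: sufficiency.} Suppose that (2.9) holds with $\phi,\phi_d\in\mathcal V$. Keep $(\kappa,\kappa_u,\delta)$, take the solution (D.3), and define primed parameters by Step 1. Then $\phi'=\phi_d$, $\tau'=\delta\phi_d$ and $\beta_u'\ne0$. Keep the law of $X$.

Since $\phi_d\in\mathcal V$, there is a unique measure $P'(A=0,U\in du\mid x)$, equivalent to Lebesgue measure, for which $p_0'=p_0$. It is measurable in $x$ because its Fourier transform is. Define
\[
P'(A=1,U\in du\mid x)=\exp(z\T\gamma'+\gamma_u'u)\,P'(A=0,U\in du\mid x).
\]
The calculation in Step 1 and Tonelli's theorem give (D.1) for $p_1',p_0'$ and the primed parameters. Thus $p_1'=p_1$, so $P'$ is a probability law with the same marginal for $(A,X,Y)$ as $P$. It has the same odds $k$, and it is equivalent to $P$ because $\phi\in\mathcal V$. Hence it is a companion, and $P'\ne P$ by Step 3. \hfill$\square$

\section{Proof of Theorem 5}

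Let $S=(Z\T,U,Y)\T$. By (2.2) and linear independence, $J=E\{RSS\T k/(1+k)^2\}$ is positive definite. The complete-case logistic log likelihood is correctly specified and concave, and its Hessian is dominated by the integrable variable $|S|^2$. Standard likelihood theory \citep{NM} shows that $\hat\delta$ is asymptotically linear. Its influence function $\chi_\delta$ is the last coordinate of $J^{-1}RS\{A-k/(1+k)\}$.

Let $\mathcal H$ be the space of complex functions of $t\in\mathbb R^{\dim X+1}$ that are square integrable under the standard normal law, regarded as a real Hilbert space. Put $\Psi(\xi)(t)=\rho(\xi)e^{it\T N(\xi)}$, with sample mean $m_n(\xi)$ and expectation $m(\xi)$. Then $Q_n=\|m_n\|^2$ and $\|\Psi\|\le1$. On $\Xi$, the derivatives of $\Psi$ of order $j=1,2$ are bounded by a constant times
\[
\{(1+|t|)(1+|X|+|Y|)\}^j.
\]
Thus $m$ is continuously differentiable, $m_n$ has an $O_p(1)$ Lipschitz constant, and $E\|m_n(\xi)-m(\xi)\|^2\le1/n$. Compactness gives $\sup_\Xi\|m_n-m\|\to0$ in probability.

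With $q_\xi=\expit(\eta\T z+gy)$, the function $m(\xi)$ is the Fourier transform of the signed measure
\[
\{(1-q_\xi)p_1(y+h\mid x)-q_\xi p_0(y\mid x)\}\,dy\,P(dx).
\]
It vanishes exactly when (D.1) holds. By Step 2 of Appendix D, this happens only at $\xi_0$. Hence $\hat\xi\to\xi_0$ in probability.

Let $D$ be the derivative of $m$ at $\xi_0$. Since $\int|\partial_yp_1(y\mid x)|\,dy\le\phi^{-1/2}$ and first moments are finite, we may differentiate under the integral. Using (D.1), we find that $D(\dot\eta,\dot g,\dot h)$ is the Fourier transform of
\[
(1-q_{\xi_0})p_1(y+h\mid x)\{\dot h\,\partial_y\log p_1(y+h\mid x)-\dot\eta\T z-\dot gy\}\,dy\,P(dx).
\]
Suppose this vanishes. If $\dot h\ne0$, then by (D.1) the function $\partial_y\log p_0(y\mid x)$ is linear in $(z,y)$. Integrability then gives (2.9) with constant $\psi_x$, which is excluded. Thus $\dot h=0$, and linear independence gives $\dot\eta=0$ and $\dot g=0$. Hence $D$ is injective and $D^*D$ is invertible.

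Let $D_n(\xi)$ be the derivative of $m_n$. The derivative bounds and consistency give
\[
D_n(\hat\xi)=D+o_p(1),\qquad m_n(\hat\xi)=m_n(\xi_0)+\{D+o_p(1)\}(\hat\xi-\xi_0).
\]
With probability tending to one, $D_n(\hat\xi)^*m_n(\hat\xi)=0$. Since $\|m_n(\xi_0)\|=O_p(n^{-1/2})$, the estimator $\hat\xi$ is asymptotically linear with bounded influence function $-(D^*D)^{-1}D^*\Psi(\xi_0)$. Denote its last two coordinates by $\chi_g,\chi_h$. As $\delta-g=h/\phi\ne0$, the delta method shows that $\hat\tau$ has influence function
\begin{equation}
\chi=\frac{h(\delta\chi_g-g\chi_\delta)}{(\delta-g)^2}+\frac{\delta\chi_h}{\delta-g}.\tag{E.1}
\end{equation}
The central limit theorem completes the proof. \hfill$\square$

\end{document}
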